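\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Cb}{\overline{C}_\Sigma}

\begin{document}

\title{On the Sum Capacity of a High-Power Gaussian MAC Interfering with a P2P Link: Interference Alignment without Rate Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a real Gaussian multiple access channel (MAC) and a point-to-point (P2P) link that interfere with each other through nonzero gains. Suppose that two MAC users have different normalized cross gains and sufficiently large power. We show that the sum capacity is then that of the Z channel in which the MAC causes no interference, up to a gap inversely proportional to this power. The gap is zero if the P2P transmitter causes strong interference, or if the two powers also exceed a constant multiple of the P2P power. No arithmetic condition on the gains is needed, and each of the two users may be replaced by a group of low-power users. The proof writes an i.i.d.\ Gaussian input as a mixture of aligned constellations. The same method applies to several P2P links and to several $K$-user MACs. For almost all gains and all large SNR, the MACs attain exactly their interference-free sum capacity if $\mathrm{INR}=\mathrm{SNR}^\alpha$ with $\alpha>1+1/K$, and their interference-free capacity region if $\alpha>2$. Neither exponent can be lowered.
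\end{abstract}

\begin{IEEEkeywords}
Gaussian MAC, sum capacity, interference alignment, very strong interference.
\end{IEEEkeywords}

\section{Introduction}
The uplink of an isolated cell is a multiple access channel (MAC), and its capacity region is classical \cite{EK}. Much less is known when a second system shares the band. For the 2-user Gaussian interference channel (IC), the classical exact results cover very strong \cite{Carleial} and strong interference \cite{Sato,HK}, and the sum capacity with one-sided \cite{Sason}, mixed, and noisy interference \cite{AV,SKC,MK}.

Chaaban and Sezgin \cite{CS} studied a MAC interfering with a point-to-point (P2P) link, which they called the PIMAC. They found its capacity region in parts of the strong interference regime, where both receivers decode all messages. Related results were obtained for a one-sided PIMAC \cite{ZSCP} and for two MACs \cite{CSBP}. With weak interference, treating interference as noise can be beaten by interference alignment \cite{GCDS}, and constant-gap results are available in several regimes \cite{GCDS,FW,PV}.

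Alignment usually gives degrees of freedom \cite{CJ,MGMK}, or a constant gap outside an outage set of gains \cite{NM,FW}. Lattice codes give exact capacities when a single lattice aligns all the interference, as in the symmetric IC \cite{SJVJ} and the many-to-one IC \cite{ZG} with very strong interference. In general, however, aligned signals are far from Gaussian, while the outer bounds are tight only for Gaussian outputs.

We remove this conflict. We write an i.i.d.\ Gaussian input as a mixture of finite constellations, and reveal the constellation to all nodes. The intended receiver still sees an essentially Gaussian signal, while the other receivers can decode their total interference.

Our main result concerns the PIMAC with nonzero gains in which two MAC users, or two groups of users, have different cross gains and power at least $P_*$ each. For large $P_*$, the sum capacity is within $O(1/P_*)$ of that of the Z channel obtained by deleting the interference of the MAC, uniformly in the P2P power. The two are equal if the P2P transmitter causes strong interference, or if $P_*$ is also large relative to the P2P power. The interference of the MAC may be weak, mixed, or strong. The excluded case of equal cross gains has the sum capacity of a 2-user IC, and there the conclusion can fail.

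We then treat any number of P2P links, and any number of MACs. For the latter we find, for almost all gains and large SNR, the exact exponent of the interference-to-noise ratio (INR) above which interference does not reduce capacity. With one user per MAC, this extends the regime of \cite{Carleial,SJVJ} to almost every IC. All our power thresholds are large and have not been optimized.

Section \ref{Model} describes the model, and Section \ref{Bounds} gives the outer bound and the construction. The sum capacity of the PIMAC is derived in Section \ref{PIMAC}. Several links and several MACs are treated in Section \ref{Networks}, and Section \ref{Conclusion} concludes.

\section{System Model}
\label{Model}
A MAC with $K\geq2$ users shares the medium with $J$ P2P links. The received signals are
\begin{align}
Y_0&=\sum_{i=1}^KX_i+\sum_{j=1}^Jc_jV_j+Z_0,\\
Y_j&=S_j+V_j+\sum_{k\neq j}b_{kj}V_k+Z_j,\quad 1\leq j\leq J,
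\end{align}
where $S_j=\sum_ia_{ij}X_i$ is the interference caused by the MAC. The direct gains are normalized to one. All gains are real, constant, and known to all nodes, and the noises are i.i.d.\ $\mathcal{N}(0,1)$.

Each transmitter has an independent uniform message. Receiver $0$ decodes the $K$ messages of the MAC, and receiver $j$ decodes the message carried by $V_j$. The codewords satisfy $\|X_i^n\|^2\leq nP_i$ and $\|V_j^n\|^2\leq nQ_j$. Rates are achievable if the average error probability can be made to vanish, and $C_\Sigma$ is the supremum of the achievable sum rates.

We write $P_{\cS}=\sum_{i\in\cS}P_i$, $P=\sum_iP_i$, $Q=\sum_jQ_j$, and $C(x)=\frac12\log(1+x)$. Logarithms are natural. The PIMAC is the case $J=1$, where we drop the index $j$. For $K=2$ it is the channel of \cite{CS}, with $(a_1,a_2,c)=(h_{12},h_{22},h_{31})$.

\section{Outer and Inner Bounds}
\label{Bounds}
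The outer bound ignores the interference of the MAC. It is known for Z channels and many-to-one channels \cite{Sato,Sason,AV}.

\begin{lemma}
\label{Outer}
If all $b_{kj}=0$ and $\sum_jc_j^2<1$, then
\begin{align}
\label{UBweak}
C_\Sigma\leq\Cb\triangleq\sum_jC(Q_j)+C\Big(\frac{P}{1+\sum_jc_j^2Q_j}\Big).
\end{align}
If $J=1$ and $|c|\geq1$, then
\begin{align}
\label{UBstrong}
C_\Sigma\leq\Cb\triangleq C(P+c^2Q).
\end{align}
\end{lemma}
\begin{proof}
The argument is recalled in Appendix \ref{OuterProof}.
\end{proof}

For the inner bound we need the following notions.

\begin{definition}
A \emph{Gaussian ensemble} consists, for each $n$, of mutually independent pairs $(T_i,X_i^n)$, one for each user. The sequence $X_i^n$ is i.i.d.\ $\mathcal{N}(0,P_i)$, and given $T_i$ it takes at most $e^{O(n)}$ values. We write $T$ for the collection of all $T_i$.

A sum $S=\sum_{i\in\cS}a_iX_i$ is \emph{$N$-removable} if
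$$H(S^n|S^n+W^n,T)=o(n)$$
for every $W^n$ that is independent of $(T_i,X_i^n)_{i\in\cS}$ and satisfies $\Pr(\|W^n\|^2>nN)\to0$.
\end{definition}

We regard $n$ channel uses as one symbol, and $T$ as a time-sharing variable known to all nodes. Random coding with coded time sharing \cite{EK} then achieves the usual mutual information bounds, conditioned on $T$ and divided by $n$. For any random variables $A$ and $B$, the chain rule gives
\begin{align}
\label{Cancel}
I(A;S^n+W^n|B,T)&\geq I(A;W^n|B,T)\nonumber\\
&\quad-H(S^n|S^n+W^n,T).
\end{align}
Hence removable interference costs no rate.

The next theorem builds a Gaussian ensemble from scalar random variables $U_i$, which we call seeds.

\begin{theorem}
\label{Inner}
Let $U_i$ be independent and finitely valued with $|U_i|\leq\sqrt{P_i}$, and let $r_i\geq1$. For $1\leq j\leq J$, let
$$S_j=\sum_{i\in\cS_j}a_{ij}X_i,\qquad D_j=\sum_{i\in\cS_j}a_{ij}U_i,$$
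with $a_{ij}\neq0$, and let $N_j>0$. Suppose that distinct values of $D_j$ are at least $4\sqrt{N_j}$ apart, and that
\begin{align}
\label{Pack}
\sum_{i\in\cE}(r_i+J)+H(D_j)+1\leq\frac12\log\frac{\sum_{i\in\cE}a_{ij}^2P_i}{N_j}
\end{align}
for all $j$ and all nonempty $\cE\subseteq\cS_j$.

Then there is a Gaussian ensemble in which each $S_j$ is $N_j$-removable and, for every set of users $\cS$ and all real $g_i$,
\begin{align}
\label{Cover}
&\liminf_{n\to\infty}\frac1nI\Big(X_\cS^n;\sum_{i\in\cS}g_iX_i^n+Z^n\Big|T\Big)\nonumber\\
&\qquad\geq\min_{\cE\subseteq\cS}\Big\{I_\cE+\sum_{i\in\cS\setminus\cE}(r_i-1)\Big\}.
\end{align}
Here $I_\cE=h(Y_\cE)-h(Z)$, where
$$Y_\cE=\sum_{i\in\cE}g_iX_i+\sum_{i\in\cS\setminus\cE}g_iU_i+Z$$
has independent summands, $X_i\sim\mathcal{N}(0,P_i)$ and $Z\sim\mathcal{N}(0,1)$.
\end{theorem}
\begin{proof}
User $i$ draws $X_i^n$ and $U_i^n$ independently, and plants $X_i^n-U_i^n$ in a random codebook $T_i$. The position of this entry includes a linear hash of $U_i^n$, as in \cite{KorM}. Receiver $j$ finds the planted entries and $D_j^n$, but not the individual seeds. The bound (\ref{Cover}) is a soft covering estimate in the spirit of \cite{Steinberg,SCP}. See Appendix \ref{InnerProof}.
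\end{proof}

Note that $I_\cE\geq C(\sum_{i\in\cE}g_i^2P_i)$, and that the term $\cE=\cS$ in (\ref{Cover}) is exactly the MAC sum capacity. All additive losses appear in the other terms and in (\ref{Pack}). Seeds with a large enough alignment gain absorb these losses.

\section{The PIMAC with unequal cross gains}
\label{PIMAC}

\subsection{Removing the interference of the MAC}
In this subsection $J$ is arbitrary. We say that the MAC has \emph{unequal cross gains} if all $a_{ij}$ are nonzero and, for each $j$, the numbers $a_{1j},\dots,a_{Kj}$ are not all equal.

We first find seeds that carry more information to receiver $0$ than to any other receiver. For two users and one unintended receiver, this idea underlies the secrecy scheme of He and Yener \cite{HY}. The digit expansion is as in \cite{HY,EO}.

\begin{lemma}
\label{Seeds}
Let the MAC have unequal cross gains. There is a $\theta_0$, depending only on the $a_{ij}$, such that for every $A\geq2$ there are independent finitely valued seeds with $|U_i|\leq A^{\theta_0}$ and the following properties. For each $j$, distinct values of $D_j=\sum_ia_{ij}U_i$ are at least $A$ apart, and
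\begin{align}
\label{Gain}
I\Big(U_1,\dots,U_K;\sum_iU_i+Z\Big)\geq H(D_j)+\log A.
\end{align}
\end{lemma}

Inserting these seeds in Theorem \ref{Inner} gives the next lemma.

\begin{lemma}
\label{Free}
Let the MAC have unequal cross gains. There is a $\theta>0$, depending only on the $a_{ij}$, with the following property. If $N\geq2\sigma^2>0$ and $\min_iP_i\geq\sigma^2(N/\sigma^2)^\theta$, then there is a Gaussian ensemble in which every $S_j$ is $N$-removable and
\begin{align}
\label{Full}
\frac1nI\Big(X_1^n,\dots,X_K^n;\sum_iX_i^n+\sigma Z^n\Big|T\Big)\to C\Big(\frac{P}{\sigma^2}\Big).
\end{align}
If $K=2$, $J=1$, $1/M\leq|a_i|\leq M$, and $|a_1-a_2|\geq1/M$, then $\theta$ can be chosen to depend only on $M$.
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix \ref{FreeProof}.
\end{proof}

\subsection{Sum capacity}
Let $J=1$ and fix $M\geq1$. Define
\begin{align}
P_*=\max_{\cA,\cB}\ \min\{P_\cA,P_\cB\},
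\end{align}
where the maximum is over sets of MAC users such that $a_l-a_k\geq1/M$ for all $k\in\cA$ and $l\in\cB$. For two users with $|a_1-a_2|\geq1/M$, this is $\min\{P_1,P_2\}$.

\begin{theorem}
\label{Main}
For every $M\geq1$ there is a constant $\kappa$, depending only on $M$, with the following property. Consider a PIMAC with any $K\geq2$ and any $Q\geq0$, in which $|c|$ and all $|a_i|$ lie in $[1/M,M]$, and $P_*\geq\kappa$.
\begin{enumerate}
\item If $|c|\geq1$, then $C_\Sigma=C(P+c^2Q)$.
\item If $|c|<1$ and $P_*\geq\kappa(1+Q)$, then
\begin{align}
\label{Exact}
C_\Sigma=C(Q)+C\Big(\frac{P}{1+c^2Q}\Big).
\end{align}
\item If $|c|<1$ and $Q$ is arbitrary, then $C_\Sigma$ lies at most $\kappa/P_*$ below the right side of (\ref{Exact}), and never above it.
\end{enumerate}
\end{theorem}
\begin{proof}
Time sharing reduces the MAC to two users, who use the ensemble of Lemma \ref{Free}. The P2P transmitter splits its signal into a common and a private part \cite{HK}. Once the common part is decoded, the two receivers have noise levels of bounded ratio. Hence seeds of bounded size suffice for every $Q$. The full proof is in Appendix \ref{MainProof}.
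\end{proof}

As an example, take the weak gains $a_1=c=0.2$ and $a_2=0.1$ used in \cite{CS}, with $P_1=P_2=Q=\rho$. Theorem \ref{Main} gives
$$C_\Sigma=C(\rho)+\tfrac12\log51+O(1/\rho).$$
At high SNR this is about two bits above time division, which achieves $C(3\rho)$.

\begin{remark}
Since $\kappa$ does not depend on $K$, no single user needs a high SNR. Fix $Q$, $c\neq0$, and any positive power per user. Draw the $a_i$ independently from a nonconstant distribution with compact support in $\mathbb{R}\setminus\{0\}$. For a suitable $M$, the power $P_*$ grows linearly in $K$. Thus, almost surely, $C_\Sigma=\Cb$ for all large $K$.
\end{remark}

\begin{remark}
Unequal gains are needed. If all $a_i=a$ with $0<|a|<1$, the proof of (\ref{UBweak}) with the two systems exchanged gives
\begin{align}
\label{Equal}
C_\Sigma\leq C(P)+C\Big(\frac{Q}{1+a^2P}\Big).
\end{align}
For fixed $Q>0$ and $|c|<1$, the right side of (\ref{Exact}) exceeds this by an amount that tends to $C(Q)-C(c^2Q)>0$ as $P\to\infty$.

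Now let $K=2$ and $a_1=-a_2=a$. If the distribution of $X_2^n$ is symmetric about a point, changing its sign does not change $h(S^n+Z_1^n)$, so the sum rate again obeys (\ref{Equal}). For such gains and large $P_*$, the capacity (\ref{Exact}) therefore requires asymmetric codebooks.
\end{remark}

\section{Larger networks}
\label{Networks}

\subsection{A MAC interfering with several P2P links}
Let $C_\Sigma^\circ$ be the sum capacity when all $a_{ij}$ are replaced by zero.

\begin{theorem}
\label{Links}
Let $J$ be arbitrary and let the MAC have unequal cross gains. There is a $\kappa$, depending only on the gains, such that the following hold.
\begin{enumerate}
\item If all $b_{kj}=0$, all $c_j\neq0$, $\sum_jc_j^2<1$, and $\min_iP_i\geq\kappa(1+Q)$, then (\ref{UBweak}) holds with equality.
\item For arbitrary $b_{kj}$ and $c_j$, if $\min_iP_i\geq(2+Q)^\kappa$, then
$$0\leq C_\Sigma^\circ-C_\Sigma\leq C\Big(\frac{\sum_jc_j^2Q_j}{1+P}\Big).$$
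In particular, $C_\Sigma=C_\Sigma^\circ$ if in addition all $c_j=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, use Gaussian $V_j$, and apply Lemma \ref{Free} with $\sigma^2=1+\sum_jc_j^2Q_j$ and $N=2(1+Q)$. The ratio $N/\sigma^2$ lies between $2$ and $2/\min_jc_j^2$. The MAC achieves $C(P/\sigma^2)$ by (\ref{Full}), and link $j$ achieves $C(Q_j)$ by (\ref{Cancel}).

For part 2, giving $S_j^n$ to receiver $j$ shows that $C_\Sigma\leq C_\Sigma^\circ$. Next, take a code of length $\ell$ for the network with $a_{ij}=0$. By Fano's inequality, its MAC sum rate is at most
$$\tfrac12\log\Big(2\pi e\big(1+P+\sum_jc_j^2Q_j\big)\Big)-\tfrac1\ell h\Big(\sum_jc_jV_j^\ell+Z_0^\ell\Big),$$
and the rate of link $j$ is at most $\frac1\ell I(V_j^\ell;Y_j^\ell)$, up to terms that vanish along a sequence of reliable codes.

In the original network, let the links send independent copies of these $V_j^\ell$. Let the MAC use Lemma \ref{Free} with $\sigma=1$ and $N$ a large multiple of $1+Q$, the multiple depending only on the $b_{kj}$. By (\ref{Cancel}), every link keeps its mutual information. By (\ref{Full}),
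\begin{align*}
h(Y_0^n|T)&\geq h\Big(\sum_iX_i^n+Z_0^n\Big|T\Big)\\
&=\tfrac n2\log\big(2\pi e(1+P)\big)-o(n).
\end{align*}
Hence the MAC loses at most the stated amount.
\end{proof}

\subsection{Several MACs with very strong interference}
Consider $L\geq2$ cells $\mathcal{K}_1,\dots,\mathcal{K}_L$ of $K\geq1$ users each. Every user has power $\rho$. Receiver $m$ decodes the messages of $\mathcal{K}_m$ from
\begin{align}
Y_m=\sum_{i\in\mathcal{K}_m}h_{im}X_i+\rho^{\frac{\alpha-1}{2}}\sum_{i\notin\mathcal{K}_m}h_{im}X_i+Z_m.
\end{align}
The INR is thus of order $\rho^\alpha$. Let $\mathcal{C}$ be the capacity region, and let $\mathcal{C}^\circ$ be the product of the $L$ interference-free MAC regions.

\begin{theorem}
\label{Cells}
For Lebesgue almost every $(h_{im})$ the following holds. If $0<t<\alpha-1$ and $\rho$ is large enough, then $\mathcal{C}$ contains every point of $\mathcal{C}^\circ$ whose rates are all at most $\frac t2\log\rho$. Moreover, for each fixed $\alpha>1$ and all large $\rho$:
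\begin{enumerate}
\item The sum capacity equals that of $\mathcal{C}^\circ$ if $\alpha>1+1/K$. It is smaller by $\Omega(\log\rho)$ if $\alpha<1+1/K$.
\item $\mathcal{C}=\mathcal{C}^\circ$ if $\alpha>2$, and $\mathcal{C}\neq\mathcal{C}^\circ$ if $\alpha<2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the real alignment constellations of \cite{MGMK} as seeds in Theorem \ref{Inner}. The converse is Sato's argument \cite{Sato}. See Appendix \ref{CellsProof}.
\end{proof}

For comparison, decoding all messages at every receiver reaches the interference-free sum capacity at large $\rho$ only if $\alpha\geq L$. The exponents in Theorem \ref{Cells} do not depend on $L$.

\section{Conclusion}
\label{Conclusion}
A MAC with unequal cross gains and enough power can align its interference while keeping its full sum rate. This determines the sum capacity of the fully connected PIMAC at high MAC power, exactly in two regimes and with a vanishing gap in the remaining one. For almost all gains, it also gives the exponent of the very strong interference regime of cellular uplinks. We have not determined the best power thresholds, the exact gap in part 3 of Theorem \ref{Main}, or the full capacity region of the PIMAC.

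\appendices

\section{Proof of Lemma \ref{Outer}}
\label{OuterProof}
Give $S_j^n$ to receiver $j$, so that it observes $\tilde V_j^n=V_j^n+Z_j^n$. Let $B=\sum_jc_j\tilde V_j+Z'$, with an independent $Z'\sim\mathcal{N}(0,1-\sum_jc_j^2)$. Then $B^n$ is distributed as the interference plus noise at receiver $0$. By Fano's inequality, the sum rate $R_\Sigma$ satisfies
\begin{align*}
&nR_\Sigma-o(n)\\
&\leq h(Y_0^n)-h(B^n)+\sum_j\big(h(\tilde V_j^n)-h(Z_j^n)\big)\\
&=h(Y_0^n)+h(\tilde V_1^n,\dots,\tilde V_J^n|B^n)-h(Z'^n)-\sum_jh(Z_j^n).
\end{align*}
The inputs are independent, so their time-averaged covariance matrix is diagonal and bounded by the powers. Under such a constraint, i.i.d.\ Gaussian inputs at full power maximize both positive terms. This gives (\ref{UBweak}).

If $J=1$ and $|c|\geq1$, receiver $0$ knows $cV^n+Z_0^n$ after decoding its own messages. It can then simulate $Y_1^n$ and decode the P2P message. The sum rate bound of a MAC gives (\ref{UBstrong}).

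\section{Proof of Theorem \ref{Inner}}
\label{InnerProof}
Let $U_i^n$ be i.i.d.\ copies of $U_i$, with mass function $p_i$. Let $\varphi_v$ denote the density of $\mathcal{N}(0,vI_n)$.

\subsection{The hash}
Let $\Gamma\subset\mathbb{R}$ be the additive group generated by the values of all $a_{ij}U_i$. It is free of finite rank. We can therefore fix a prime $p$ such that no two distinct values of any $D_j$ are congruent modulo $p\Gamma$. Let $\psi:\Gamma^n\to\mathbb{F}_p^k$ be a uniformly random homomorphism, where $k=\lfloor n/\log p\rfloor$. Two distinct values of $D_j^n$ have the same hash with probability $p^{-k}\leq pe^{-n}$.

Fix a value $v$ of $D_j^n$. By the spacing assumption, the number of values $v'$ with $\|v'-v\|^2\leq4nN_j$ is at most
$$\sum_{v'}e^{\frac{4nN_j-\|v'-v\|^2}{8N_j}}\leq\Big(\sqrt e\sum_{l\in\mathbb{Z}}e^{-2l^2}\Big)^n\leq2.1^n.$$
Call $v$ \emph{ambiguous} if one such $v'\neq v$ has the same hash. Since $2.1<e$, we can fix $\psi$ for each $n$ so that the probability that some $D_j^n$ is ambiguous tends to zero.

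Define $s_i(u)=(\psi(a_{ij}u))_{j:\,i\in\cS_j}$. It takes values in a set of size at most $e^{nJ}$. By linearity, the hashes $s_i(U_i^n)$, $i\in\cS_j$, determine $\psi(D_j^n)$.

\subsection{The ensemble}
Let $\mu_i=\lceil e^{nr_i}\rceil$. Draw independently $X_i^n\sim\varphi_{P_i}$, $U_i^n\sim p_i$, and $m_i$ uniform on $\{1,\dots,\mu_i\}$. The codebook $T_i$ is an array of vectors $G_i(s,m)\in\mathbb{R}^n$, indexed by a hash $s$ and by $m\leq\mu_i$. Its \emph{planted} entry is
$$G_i(s_i(U_i^n),m_i)=X_i^n-U_i^n.$$
All other entries are drawn independently from $\varphi_{2P_i}$. Different users are independent. Given $T_i$, the pair $(U_i^n,m_i)$ determines $X_i^n$, so this is a Gaussian ensemble.

\subsection{Removability}
Let $\mathcal{T}_j$ be a set of at most $e^{n(H(D_j)+1/2)}$ values of $D_j^n$ whose probability tends to one. Given $y=S_j^n+W^n$, the decoder looks for indices $(s_i',m_i')_{i\in\cS_j}$ and $v\in\mathcal{T}_j$ such that $\psi(v)$ is the hash determined by the $s_i'$, and
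\begin{align}
\label{Test}
\Big\|y-\sum_{i\in\cS_j}a_{ij}G_i(s_i',m_i')-v\Big\|^2\leq nN_j.
\end{align}
The planted indices and $v=D_j^n$ pass with probability tending to one, and they determine $S_j^n$.

For any other candidate, let $\cE$ be the set of users whose index is not the planted one. If $\cE=\emptyset$ and both this candidate and the true one pass, then $D_j^n$ is ambiguous.

If $\cE\neq\emptyset$, condition on $W^n$, on the planted indices, and on all entries in (\ref{Test}) and in $y$ other than those of the users in $\cE$ in the candidate. The vector $\sum_{i\in\cE}a_{ij}G_i(s_i',m_i')$ remains Gaussian with variance $2\sum_{i\in\cE}a_{ij}^2P_i$ per coordinate. A ball of radius $\sqrt{nN_j}$ has volume at most $(2\pi eN_j)^{n/2}$. Hence (\ref{Test}) has probability at most
$$\Big(\frac{eN_j}{2\sum_{i\in\cE}a_{ij}^2P_i}\Big)^{n/2}.$$
There are at most $|\mathcal{T}_j|\prod_{i\in\cE}\mu_ie^{nJ}$ such candidates. By (\ref{Pack}), the probability that one of them passes is $O(2^{-n/2})$.

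Thus $S_j^n$ is recovered with vanishing error probability. It takes $e^{O(n)}$ values given $T$, so Fano's inequality shows that it is $N_j$-removable.

\subsection{Proof of (\ref{Cover})}
For a seed sequence $u$ and an index $m$, put
$$x_i(u,m)=G_i(s_i(u),m)+u,$$
$$w_i(u,m)=\frac{\varphi_{P_i}(x_i(u,m))}{\varphi_{2P_i}(x_i(u,m)-u)}.$$
Maximizing over $x_i(u,m)$ and using $\|u\|^2\leq nP_i$ gives
\begin{align}
\label{Weight}
w_i(u,m)\leq2^{n/2}e^{\|u\|^2/(2P_i)}\leq e^n.
\end{align}

Take as reference measure the law of a codebook whose entries are all i.i.d.\ $\varphi_{2P_i}$. The triple $(U_i^n,m_i,T_i)$ has density $p_i(u)w_i(u,m)/\mu_i$. So $T_i$ has density $\Lambda_i=\sum_{u,m}p_i(u)w_i(u,m)/\mu_i$. We have $\E\log\Lambda_i\geq0$, since this is a relative entropy.

Let $Y^n=\sum_{i\in\cS}g_iX_i^n+Z^n$. By Bayes' rule, its density given $T$ is $F(y)/\prod_{i\in\cS}\Lambda_i$, where
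\begin{align*}
F(y)=\sum_{(u_i,m_i')_{i\in\cS}}&\ \prod_{i\in\cS}\frac{p_i(u_i)w_i(u_i,m_i')}{\mu_i}\\
&\times\varphi_1\Big(y-\sum_{i\in\cS}g_ix_i(u_i,m_i')\Big).
\end{align*}
It follows that $h(Y^n|T)\geq-\E\log F(Y^n)$.

Condition on $\mathcal{F}=\big(Z^n,(X_i^n,U_i^n,m_i)_{i\in\cS}\big)$, which determines $Y^n$. Group the terms of $F$ by the set $\cE$ of users whose index $(s_i(u_i),m_i')$ is not the planted one.

For $i\in\cE$, the entry has density $\varphi_{2P_i}$ given $\mathcal{F}$. Averaging it with the weight $w_i$ replaces $x_i(u_i,m_i')$ by an independent vector of density $\varphi_{P_i}$. The remaining factors $p_i(u_i)/\mu_i$ sum to at most one.

For $i\notin\cE$, we have $m_i'=m_i$ and $x_i(u_i,m_i')=X_i^n-U_i^n+u_i$. By (\ref{Weight}), $w_i/\mu_i\leq e^{-n(r_i-1)}$. We may then extend the sum to all $u_i$.

Put $\gamma_\cE=\sum_{i\in\cS\setminus\cE}(r_i-1)$ and $v_\cE=1+\sum_{i\in\cE}g_i^2P_i$. The conditional mean of group $\cE$ is at most
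$$e^{-n\gamma_\cE}\sum_{u_{\cS\setminus\cE}}\ \prod_{i\in\cS\setminus\cE}p_i(u_i)\ \varphi_{v_\cE}\Big(Y_\cE^n-\sum_{i\in\cS\setminus\cE}g_iu_i\Big).$$
This equals $e^{-n\gamma_\cE}f_\cE(Y_\cE^n)$, where $f_\cE$ is the density of the i.i.d.\ sequence $Y_\cE^n$. By Jensen's inequality,
\begin{align*}
h(Y^n|T)&\geq-\E\log\sum_{\cE\subseteq\cS}e^{-n\gamma_\cE}f_\cE(Y_\cE^n)\\
&\geq\E\min_\cE\big\{n\gamma_\cE-\log f_\cE(Y_\cE^n)\big\}-|\cS|\log2.
\end{align*}
By the law of large numbers, $-\frac1n\log f_\cE(Y_\cE^n)\to h(Y_\cE)$ in $L^1$. Dividing by $n$ and subtracting $h(Z)$ gives (\ref{Cover}).

\section{Proofs of Lemmas \ref{Seeds} and \ref{Free}}
\label{FreeProof}
We use the dithering argument of \cite{OW}. Let $D$ be finitely valued with values at least $2$ apart, and let $\Xi$ be independent and uniform on $(-1,1)$. Then
\begin{align}
\label{Dither}
H(D|D+Z)&=h(D+\Xi|D+Z)-\log2\nonumber\\
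&\leq h(\Xi-Z)-\log2\leq\tfrac12\log\tfrac{2\pi e}{3}<1.
\end{align}

\subsection{Proof of Lemma \ref{Seeds}}
Let $H_b$ be the binary entropy function. Fix $\epsilon>0$ so small that
$$\gamma=2\epsilon(1-\epsilon)\log2-JH_b(\epsilon^2)>0.$$
For each $j$, choose users $k,l$ with $a_{kj}\neq a_{lj}$. A \emph{digit of type $j$} is the random vector $\xi\in\mathbb{R}^K$ with
$$\xi_k=B/a_{kj},\qquad\xi_l=B'/a_{lj},$$
and zeros elsewhere, where $B,B'$ are independent Bernoulli$(\epsilon)$ bits.

Let $\Delta$ bound $|\xi_i|$, $|\sum_i\xi_i|$, and all $|\sum_ia_{ij}\xi_i|$, for digits of every type. Let $\delta>0$ be a lower bound on the distance between distinct values of each $\sum_ia_{ij}\xi_i$, for every type, and on the distances between $0$, $1/a_{kj}$, and $1/a_{lj}$ for each chosen pair. Put
$$\beta=1+\frac{4\Delta}{\delta},\qquad m=\Big\lceil\frac{1+\log A}{\gamma}\Big\rceil.$$
Take $Jm$ independent digits $\xi^{(t)}$, with $m$ of each type, and set
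$$U_i=\frac{2A}{\delta}\sum_{t=0}^{Jm-1}\beta^t\xi_i^{(t)}.$$
Each bit belongs to one user, so the $U_i$ are independent. Also $|U_i|\leq2A\Delta\beta^{Jm}/\delta\leq A^{\theta_0}$, where $\theta_0$ depends only on $J$, $\Delta$, and $\delta$.

Consider two expansions in base $\beta$ with coefficients bounded by $\Delta$. Suppose that their highest differing coefficients are at position $t$ and are at least $\delta$ apart. The expansions then differ by at least
$$\beta^t\delta-\frac{2\Delta\beta^t}{\beta-1}\geq\frac\delta2.$$
Hence distinct values of $D_j$ are at least $A$ apart.

Let $\mathbf{B}$ be the collection of all bits. The sum $D_j$ depends on a digit of type $j$ only through $B+B'$. Therefore
$$H(D_j)\leq H(\mathbf{B})-2m\epsilon(1-\epsilon)\log2.$$
Let $\Phi$ be the set of digits with $B=B'=1$, so that $H(\Phi)=JmH_b(\epsilon^2)$. For a digit of type $j$ outside $\Phi$, the sum $\sum_i\xi_i$ is $0$, $1/a_{kj}$, or $1/a_{lj}$, and it determines both bits. Thus, given $\Phi$, the sum $D_0=\sum_iU_i$ determines $\mathbf{B}$ and has values at least $A\geq2$ apart. By (\ref{Dither}),
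$$I(\mathbf{B};D_0+Z)\geq H(\mathbf{B})-H(\Phi)-1\geq H(D_j)+m\gamma-1.$$
This proves (\ref{Gain}).

In the two-user case at the end of Lemma \ref{Free}, we can take $\Delta=2M$ and $\delta=M^{-3}$. Then $\theta_0$ depends only on $M$.

\subsection{Proof of Lemma \ref{Free}}
By scaling, let $\sigma=1$. Let $P_1$ be the largest power, $P_{\min}$ the smallest, and $a_{\min}=\min|a_{ij}|$. Put
$$\lambda=K\big(J+1+\tfrac12\log K\big)+1,$$
$$A=\sqrt N\,\max\Big\{4,\frac{e^\lambda\sqrt{K+1}}{a_{\min}}\Big\}.$$
Choose $\theta$ so that $N^\theta\geq KA^{2\theta_0}$ for all $N\geq2$. It depends only on $K$, $J$, $a_{\min}$, and $\theta_0$.

Take the seeds of Lemma \ref{Seeds}. They meet the amplitude and spacing conditions of Theorem \ref{Inner} with all $N_j=N$. Let $I_\emptyset$ be the left side of (\ref{Gain}). Since $\sum_iU_i$ has variance at most $KA^{2\theta_0}\leq P_{\min}$, we have $I_\emptyset\leq C(P_{\min})$. Choose
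$$r_1=1+C(P)-I_\emptyset,\qquad r_i=1+\tfrac12\log K\quad(i\geq2).$$

We first check (\ref{Pack}). By (\ref{Gain}), its left side is at most $\lambda+C(P)-\log A$ if $1\in\cE$, and at most $\lambda+C(P_{\min})-\log A$ otherwise. Both are at most
$$\lambda+\tfrac12\log\big((K+1)P_\cE\big)-\log A\leq\tfrac12\log\frac{a_{\min}^2P_\cE}{N}.$$

Next we evaluate (\ref{Cover}) for all users, with $g_i=1$. If $1\notin\cE$, then $I_\cE\geq I_\emptyset$, so $I_\cE+r_1-1\geq C(P)$. If $1\in\cE$ and $\cE$ omits a user, the term is at least $C(P_1)+\frac12\log K\geq C(P)$. If $\cE$ contains all users, it equals $C(P)$. The mutual information in (\ref{Full}) is at most $nC(P)$, and (\ref{Full}) follows.

\section{Proof of Theorem \ref{Main}}
\label{MainProof}
The upper bounds are given by Lemma \ref{Outer}.

\subsection{Two users}
Let $\theta=\theta(M)$ be as in Lemma \ref{Free}, and put
$$\kappa_0=\max\{4M^2,(8M^6)^\theta\}.$$
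Assume that $P_1,P_2\geq P_*\geq\kappa_0$. Let $q=0$ if $|c|\geq1$, and $q=\min\{Q,P_*/\kappa_0-1\}$ if $|c|<1$. Define
$$\nu=1+q,\qquad\sigma^2=1+c^2q,\qquad N=8M^4\nu.$$
Then $\sigma^2\leq\nu\leq M^2\sigma^2$ and $P_*\geq\kappa_0\nu$. Hence Lemma \ref{Free} applies, and the MAC uses its ensemble.

The P2P transmitter sends $V=V_c+V_p$, with independent i.i.d.\ Gaussian parts of powers $Q_c=Q-q$ and $q$. The common part $V_c$ has rate
$$R_c=C\Big(\frac{c^2Q_c}{\sigma^2+P}\Big).$$

Receiver $0$ can decode $V_c$ first. Indeed, $T$ is independent of $V_c^n$ and the $X_i^n$ are Gaussian, so
$$I(V_c^n;Y_0^n|T)\geq I(V_c^n;Y_0^n)=nR_c.$$
It then decodes the MAC at sum rate $C(P/\sigma^2)$, by (\ref{Full}).

Once receiver $1$ knows $V_c$, it decodes $V_p$ at rate $C(q)$, by (\ref{Cancel}) and $\nu<N$. It remains to show that
\begin{align}
\label{Common}
I(V_c^n;Y_1^n|T)\geq nR_c-o(n).
\end{align}

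Suppose first that $c^2Q_c\leq\sigma^2+P$, and let $q'=\min\{Q_c,\nu\}$. Since $c^2\nu\leq P$, we have $R_c\leq C(q'/\nu)$. Split $V_c=V'+V''$ into independent Gaussian parts, where $V'$ has power $q'$. As $q'+\nu<N$, (\ref{Cancel}) gives
$$I(V_c^n;Y_1^n|T)\geq I(V'^n;Y_1^n|V''^n,T)\geq nC(q'/\nu)-o(n).$$

Suppose next that $c^2Q_c>\sigma^2+P$. Then $R_c\leq\frac12\log(2M^2Q_c/P)$. Removability with Gaussian $W^n$ of variance $N/2$ gives
\begin{align*}
H(S^n|T)&\leq I(S^n;S^n+W^n|T)+o(n)\\
&\leq nC(2M^2P/N)+o(n).
\end{align*}
We bound the last term of (\ref{Cancel}) by $H(S^n|T)$ and obtain
\begin{align*}
\tfrac1nI(V_c^n;Y_1^n|T)+o(1)&\geq C(Q_c/\nu)-C(2M^2P/N)\\
&\geq\tfrac12\log\frac{Q_c}{\nu+P/(4M^2)}\geq R_c,
\end{align*}
because $\nu\leq P/(4M^2)$. This proves (\ref{Common}).

The achieved sum rate is
$$R_c+C(P/\sigma^2)+C(q)=\tfrac12\log\frac{1+P+c^2Q}{1+c^2q}+C(q).$$
It equals $\Cb$ if $|c|\geq1$. It also equals $\Cb$ if $|c|<1$ and $q=Q$, that is, if $P_*\geq\kappa_0(1+Q)$. In the remaining case $1+q=P_*/\kappa_0$, and the gap to $\Cb$ is
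$$\tfrac12\log\frac{(1+Q)(1+c^2q)}{(1+c^2Q)(1+q)}\leq\tfrac12\log\frac{c^{-2}+q}{1+q}\leq\frac{M^2\kappa_0}{2P_*}.$$
So $\kappa=M^2\kappa_0$ works for two users.

\subsection{More than two users}
Let $\cA$ and $\cB$ attain $P_*$, and let $x$ be the midpoint of $\max_{k\in\cA}a_k$ and $\min_{l\in\cB}a_l$. Put $\mathcal{L}=\{i:a_i\leq x\}\supseteq\cA$, and let $\mathcal{R}\supseteq\cB$ be its complement. Since $P_*\leq P_{\mathcal{L}}\leq P-P_*$, there is a $\tau\in[0,1]$ with
\begin{align*}
P_{\mathcal{L}}&=\tau(P-P_*)+(1-\tau)P_*,\\
P_{\mathcal{R}}&=(1-\tau)(P-P_*)+\tau P_*.
\end{align*}
During a fraction $\tau$ of the time, one user of $\mathcal{L}$ sends with power $P-P_*$ and one user of $\cB$ sends with power $P_*$. During the rest, one user of $\mathcal{R}$ sends with power $P-P_*$ and one user of $\cA$ sends with power $P_*$.

The sets $\cA$ and $\cB$ can supply the average powers $(1-\tau)P_*$ and $\tau P_*$ of the second roles. By the two identities, what is left in $\mathcal{L}$ and $\mathcal{R}$ exactly supplies the first roles. We divide the duration of each role among its users in proportion to the power they supply. All power constraints are then met.

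In every slot, the two active users have total power $P$, powers at least $P_*$, and gains at least $1/(2M)$ apart. The P2P link uses power $Q$ throughout. Since $\Cb$ depends only on $P$, $Q$, and $c$, the two-user result with $2M$ in place of $M$ completes the proof.

\section{Proof of Theorem \ref{Cells}}
\label{CellsProof}
Let $f_1,\dots,f_k$ be distinct monomials in the gains. The map $(f_2/f_1,\dots,f_k/f_1)$ is analytic and nondegenerate on each open orthant, and is therefore extremal \cite{KleM}. This means that, for almost all gains, as $B\to\infty$,
\begin{align}
\label{Dioph}
\min_{z\in\mathbb{Z}^k,\ 0<\|z\|_\infty\leq B}\Big|\sum_lz_lf_l\Big|\geq B^{1-k-o(1)}.
\end{align}
Fix nonzero gains for which (\ref{Dioph}) holds for every finite set of monomials. All asymptotic notation below refers to $\rho\to\infty$.

\subsection{Seeds}
Let $\mathcal{G}_q$ be the set of monomials in the cross gains $h_{im}$, $i\notin\mathcal{K}_m$, with all exponents in $\{0,\dots,q-1\}$. Put $d=|\mathcal{G}_q|$ and $d'=|\mathcal{G}_{q+1}|$. Since $d'/d\to1$ as $q$ grows, we can fix $q$ and $\epsilon\in(0,1)$ such that
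\begin{align}
\label{Slack}
td'/d+2KL\epsilon<\alpha-1.
\end{align}
Let $B$ be the smallest power of two with $B^d\geq\rho^{t/2}$, and let $\eta=1/\sum_{f\in\mathcal{G}_q}|f|$. Choose
$$U_i=\frac{\eta\sqrt\rho}{B}\sum_{f\in\mathcal{G}_q}z_{if}f,\qquad r_i=\epsilon\log\rho,$$
with independent $z_{if}$ uniform on $\{0,\dots,B-1\}$. Then $|U_i|\leq\sqrt\rho$.

We apply Theorem \ref{Inner} with $J=L$. The sum $S_m$ is the interference at receiver $m$, and $N_m=2(1+\rho\sum_{i\in\mathcal{K}_m}h_{im}^2)$.

The sum $D_m$ is $\eta\rho^{\alpha/2}/B$ times a combination of the monomials in $\mathcal{G}_{q+1}$, with integer coefficients in $[0,KLB)$. Thus $H(D_m)\leq\frac{td'}{2d}\log\rho+O(1)$. By (\ref{Dioph}), its values are at least $\rho^{(\alpha-td'/d)/2-o(1)}$ apart. The right side of (\ref{Pack}) is $\frac{\alpha-1}{2}\log\rho+O(1)$. By (\ref{Slack}), all conditions of Theorem \ref{Inner} hold for large $\rho$.

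\subsection{Rates}
Let $\cS\subseteq\mathcal{K}_m$ have $s\geq1$ users. Put $g_i=h_{im}$ and $C_\cS=C(\rho\sum_{i\in\cS}h_{im}^2)=\frac12\log\rho+O(1)$. In (\ref{Cover}), the term $\cE=\cS$ equals $C_\cS$. Every term with $\emptyset\neq\cE\neq\cS$ is at least $(\frac12+\epsilon)\log\rho-O(1)$, which exceeds $C_\cS$ for large $\rho$.

For $\cE=\emptyset$, let $B_1\leq B$ be the largest power of two with $B_1^{sd}\leq\rho^{(1-\epsilon)/2}$. Condition on the residues of the $z_{if}$ modulo $B/B_1$. This can only reduce $h(Y_\emptyset)$. The $sd$ monomials $h_{im}f$, with $i\in\cS$ and $f\in\mathcal{G}_q$, are distinct. By (\ref{Dioph}), the sum $\sum_{i\in\cS}h_{im}U_i$ is then uniform on $B_1^{sd}$ points at least $\rho^{\epsilon/2-o(1)}\geq2$ apart. By (\ref{Dither}),
$$I_\emptyset\geq sd\log B_1-1\geq\tfrac12\min\{st,1-\epsilon\}\log\rho-O(1).$$
Adding $s(\epsilon\log\rho-1)$, we find that for large $\rho$ the minimum in (\ref{Cover}) is at least
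$$\min\big\{C_\cS,\tfrac{st}{2}\log\rho\big\}.$$
By (\ref{Cancel}), the same bound holds for
$$\liminf_{n\to\infty}\tfrac1nI(X_\cS^n;Y_m^n|X_{\mathcal{K}_m\setminus\cS}^n,T).$$
These are the MAC constraints at receiver $m$. Hence every point of $\mathcal{C}^\circ$ with rates at most $\frac t2\log\rho$ lies in $\mathcal{C}$.

For large $\rho$, dividing the sum capacity of each cell equally among its users gives a point of $\mathcal{C}^\circ$. It is covered by any $t>1/K$. The whole of $\mathcal{C}^\circ$ is covered by any $t>1$. Since $\mathcal{C}\subseteq\mathcal{C}^\circ$, both equalities follow.

\subsection{Converse}
Let $i\notin\mathcal{K}_m$, and give receiver $m$ the messages of all other cells except that of user $i$. After decoding its own cell, it observes $\rho^{(\alpha-1)/2}h_{im}X_i^n+Z_m^n$. For $\alpha>1$ and large $\rho$, it can then simulate the output of the receiver of user $i$ and decode that message. Therefore
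$$R_i+\sum_{k\in\mathcal{K}_m}R_k\leq\tfrac\alpha2\log\rho+O(1).$$
If $\alpha<2$, this excludes the point of $\mathcal{C}^\circ$ at which one user per cell sends at its single-user capacity. Averaging over $i$ and $m$ bounds the sum rate by
$$\frac{\alpha K}{K+1}\cdot\frac L2\log\rho+O(1).$$
If $\alpha<1+1/K$, this is $\Omega(\log\rho)$ below the sum capacity of $\mathcal{C}^\circ$.

\end{document}
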